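\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mol}{\mathrm{mol}}
\newcommand{\pow}{\mathrm{pow}}

\begin{document}

\title{The information capacity of nonlinear molecular circuit receivers\\ at large molecule numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular circuit receiver turns signalling molecules into output molecules, whose count over time is seen by the decoder. Such receivers have been compared by linearising their kinetics and applying Gaussian water-filling. We determine the leading-order capacity of the underlying discrete model, with nonlinear kinetics allowed. The transmission time is fixed, molecule numbers are proportional to $\Omega\to\infty$, the rate laws are analytic, and the deterministic concentrations stay bounded above and away from zero. We prove that the information that can be sent is either bounded or asymptotic to $\kappa_m\Theta^*\Omega^{1/(2m+1)}$ nats. Here $m\ge2$ counts the integrations between the transmitter and the reactions that change the output, and $\Theta^*$ is the value of an explicit deterministic control problem. The constant $\kappa_m$ has a closed form under a power constraint, and is $m/\pi+O(1)$ under a constraint on the number of molecules released. For weak signals about a steady state, we identify the exact Gaussian limit of the channel. In that limit, the reported advantage of negative feedback over plain conversion is reversed. We also give a circuit whose linearised gain is zero at every frequency and operating point, although its capacity grows as a power of $\Omega$.
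\end{abstract}

\section{Introduction}
\label{sec:intro}

In diffusion-based molecular communication, a message is carried by the times at which signalling molecules are released. The decoder does not see these molecules. It sees the product of a set of chemical reactions, or molecular circuit, that they drive inside the receiver. The circuit is therefore part of the channel, and it is a part that a designer can choose.

Chou \cite{Chou} asked how this choice affects capacity. He coupled a general linear circuit to a voxel model of diffusion, replaced the molecule counts by a Gaussian process with the same first two moments, and applied water-filling. A circuit with negative feedback performed best among the four that he compared. Two questions remain. The first, noted in \cite{Chou}, is what happens when the kinetics are nonlinear. The second is what the discrete system can actually transmit. It is now known that the usual Gaussian approximation can misjudge information rates even for linear reactions and very large counts \cite{MZ,PWS,Moor}.

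This paper answers both questions to leading order, for a fixed transmission time and a system size $\Omega\to\infty$. We assume analytic rate laws, and deterministic concentrations that stay bounded above and away from zero. Our contributions are:
\begin{itemize}
\item We prove a capacity formula, with a strong converse, for arbitrary circuits of this kind (Theorem~\ref{thm:main}). The information is either bounded or asymptotic to $\kappa_m\Theta^*\Omega^{1/(2m+1)}$. Both $m$ and $\Theta^*$ are determined by the rate laws, and no stability assumption is made, so the circuit may saturate, switch or oscillate.
\item We find the exact limit of the channel for weak signals about a steady state (Theorem~\ref{thm:weak}). In this limit, conversion followed by degradation is optimal among all circuits that are of first order in the signalling molecule and use no larger flux of it (Corollary~\ref{cor:cd}). This reverses the order of the two best circuits in \cite{Chou}.
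\item Under a molecule budget, and with at least two hops between transmitter and receiver, we determine the best performance of any receiver. Every fixed circuit falls short of it by a power of $\Omega$ (Corollary~\ref{cor:best}).
\item We exhibit a mass-action circuit to which linearisation assigns zero capacity at every operating point, but whose capacity grows as a power of $\Omega$.
\end{itemize}

Sections~\ref{sec:medium} and~\ref{sec:receiver} describe the medium, the transmitter and the receiver, and Section~\ref{sec:complete} joins them. Section~\ref{sec:mean} extracts from the mean response the two quantities that govern capacity. Section~\ref{sec:cap} states and proves the theorems, and Section~\ref{sec:ex} applies them to particular circuits. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:con} concludes.

\section{Modelling the medium and the transmitter}
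\label{sec:medium}

\subsection{Medium}
We use the voxel model of \cite{Chou}. The voxels form a finite connected graph. Each signalling molecule $L$ hops independently to each neighbouring voxel at rate $d$. From some voxels, at least one, it can also escape at a fixed rate. Let $H$ be the matrix of the resulting linear rate equations.

The transmitter is in voxel $T$ and the receiver in voxel $R\ne T$. Let $r$ be the number of hops between them, and let $h=(H^r)_{RT}$, which is $d^r$ times the number of shortest paths. We write $\one_i$ for a unit vector and $H_{Ri}(s)=\one_R^{\top}(sI-H)^{-1}\one_i$.

\subsection{Transmitter}
Transmission lasts for a fixed time $\tau$. An input is an emission rate $u(t)$, measured in units of the system size $\Omega$. With $U(t)=\int_0^tu$, the transmitter has added $\lfloor\Omega U(t)\rfloor$ molecules to voxel $T$ by time $t$. The set $\cU$ of admissible inputs is one of
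\begin{align*}
\cU_{\mol}&=\Big\{u\ge0:\int_0^\tau u\,dt\le B\Big\},&
\cU_{\pow}&=\Big\{u:\int_0^\tau(u-c)^2\,dt\le E\Big\},
\end{align*}
where $B,c,E>0$. The \emph{molecule budget} $\cU_{\mol}$ limits only the number of molecules released. The \emph{power budget} $\cU_{\pow}$ is the type of constraint used in \cite{Chou}. Like the Gaussian inputs there, it allows negative rates, which we read as withdrawal of molecules.

\section{General receiver model}
\label{sec:receiver}

A circuit is a finite set of reactions in voxel $R$. They may involve $L$, an output species $X$ and any number of intermediate species. Only $L$ can leave the voxel. We describe each reaction by its jump vector $q_j$ and its rate law $W_j(x)$, where $x$ is the vector of counts divided by $\Omega$. Mass-action, Michaelis--Menten and Hill laws are all allowed.

Write $x_R$ for the scaled count of $L$ in voxel $R$. The four linear circuits compared in \cite{Chou} are as follows. In each, the first reaction has rate $k_+x_R$ and the second has rate $k_-x_X$.
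\begin{center}
\begin{tabular}{|l|l|}\hline
Reversible conversion (RC)& $L\to X$,\quad $X\to L$\\ \hline
Conversion plus degradation (CD)& $L\to X$,\quad $X\to\emptyset$\\ \hline
Catalysis (CAT)& $L\to L+X$,\quad $X\to\emptyset$\\ \hline
Catalysis plus regulation (CATREG)& as CAT, and $L\to\emptyset$ at rate $k_0x_X$\\ \hline
\end{tabular}
\end{center}

\section{The complete system}
\label{sec:complete}

We regard $L$ in each voxel as a separate species, and hops and escapes as reactions. Let $Y_j(t)$ count the firings of reaction $j$. The vector of molecule counts is
\begin{align}
n(t)=\lfloor\Omega x_0\rfloor+\one_T\lfloor\Omega U(t)\rfloor+\sum_jq_jY_j(t),
\label{eq:n}
\end{align}
and $Y_j$ has intensity $W_j^\Omega(n(t))$. With $F=\sum_jq_jW_j$, the rate equations are
\begin{align}
\dot x_u=F(x_u)+\one_Tu,\qquad x_u(0)=x_0.
\label{eq:ode}
\end{align}
Let $\cA$ be the set of non-zero amounts by which a reaction can change $n_X$. For $a\in\cA$, let $\lambda_a(x)$ be the sum of $W_j(x)$ over the reactions that change $n_X$ by $a$. We call these reactions \emph{class $a$}. We assume:
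\begin{enumerate}
\item[(A1)] Each $W_j$ is positive and real analytic on the open positive orthant. Also, $W_j^\Omega(n)=\Omega W_j(n/\Omega)+O(1)$, uniformly for $n/\Omega$ in compact subsets of that orthant.
\item[(A2)] The output species is not the input species, and no $\lambda_a$ depends on $x_T$.
\item[(A3)] Equation \eqref{eq:ode} has a solution on $[0,\tau]$ for every $u\in\cU$. The reachable set $\cX=\{x_u(t):u\in\cU,\ t\le\tau\}$ has compact closure in the open positive orthant.
\end{enumerate}
In the voxel model, (A2) follows from $T\ne R$. For mass-action kinetics with a molecule budget and positive $x_0$, (A3) holds whenever the solutions are uniformly bounded, because then $\dot x_i\ge-Cx_i$. With a power budget, (A3) holds for small $E$ whenever the solution for $u=c$ exists and is positive on $[0,\tau]$.

We shall see that $n/\Omega$ leaves a fixed neighbourhood of $\overline\cX$ with vanishing probability. What happens after that, for example on withdrawal from an empty voxel, may be defined arbitrarily.

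Sections~\ref{sec:mean} and~\ref{sec:cap} use only (A1)--(A3). They therefore also cover reactions in the medium, and transmitters that are themselves circuits with feedback from $L$.

A code with $M$ equally likely messages consists of $M$ inputs in $\cU$ and a decoder that sees the path $(n_X(t))_{t\le\tau}$. Let $M(\Omega,\epsilon)$ be the supremum of the sizes of codes with average error probability at most $\epsilon$. Below, $C$ denotes constants that do not depend on $\Omega$, $u$ or any mesh size.

\section{Mean output response}
\label{sec:mean}

For a function $\varphi$ of the state, write $\cL\varphi=\nabla\varphi\cdot F$ and $\partial_T\varphi=\partial\varphi/\partial x_T$. Along \eqref{eq:ode},
\begin{align}
\frac{d}{dt}\varphi(x_u)=\cL\varphi(x_u)+\partial_T\varphi(x_u)\,u.
\label{eq:chain}
\end{align}
The \emph{depth} $m$ is the least $k\ge1$ such that $\partial_T\cL^{k-1}\lambda_a$ is non-zero somewhere on $\cX$ for some $a$. If there is no such $k$, we put $m=\infty$. This is the relative degree of control theory \cite{Isidori}, taken over the reachable set. By (A2), $m\ge2$. For finite $m$, we define the \emph{gain} $G$ by
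\begin{align}
\gamma_a=\frac{\partial_T\cL^{m-1}\lambda_a}{\sqrt{\lambda_a}},\qquad
G(x)=\sum_{a\in\cA}\gamma_a(x)^2.
\label{eq:gain}
\end{align}
Finally, put $\sigma=(2\sqrt{\lambda_a})_{a\in\cA}$, $s_u(t)=\sigma(x_u(t))$ and $\cS=\{s_u:u\in\cU\}\subset L^2([0,\tau];\mathbb R^{\cA})$.

\begin{lemma}
\label{lem:mean}
The functions $s_u$ are uniformly Lipschitz. If $m<\infty$, then $\cS$ is bounded in the Sobolev space $W^{m,1}$, and
\begin{align}
s_u^{(k)}=\cL^k\sigma(x_u)\quad(k<m),\qquad s_u^{(m)}=\cL^m\sigma(x_u)+\gamma(x_u)\,u.
\label{eq:sm}
\end{align}
If $m=\infty$, then $\cS$ consists of a single function.
\end{lemma}

\begin{proof}
The function $\cL^{k-1}\sigma_a$ is a smooth function of $\lambda_a,\dots,\cL^{k-1}\lambda_a$, with derivative $\lambda_a^{-1/2}$ in the last argument. Hence, on $\cX$, $\partial_T\cL^{k-1}\sigma$ vanishes for $k<m$ and equals $\gamma$ for $k=m$. Now \eqref{eq:chain} gives \eqref{eq:sm}. The bounds follow from (A3), from $m\ge2$, and from the boundedness of $\cU$ in $L^1$.

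If $m=\infty$, then $s_u$ is smooth, and its derivatives at $0$ are $\cL^k\sigma(x_0)$. For a step function $u$, it is also analytic on each closed step interval. It is then determined by these derivatives, which do not depend on $u$. Admissible step functions are dense in $\cU$ for the $L^1$ norm, and $u\mapsto s_u$ is continuous.
\end{proof}

\section{Information capacity}
\label{sec:cap}

\subsection{The capacity formula}

For finite $m$, put $\beta=1/(2m+1)$ and define
\begin{align}
\Theta_{\mol}(u)&=\int_0^\tau\big(G(x_u)\,u^2\big)^\beta dt,\\
\Theta_{\pow}(u)&=\Big(E-\int_0^\tau(u-c)^2dt\Big)^{\beta}\Big(\int_0^\tau G(x_u)^{1/(2m)}dt\Big)^{1-\beta}.
\end{align}

\begin{theorem}
\label{thm:main}
Assume (A1)--(A3) for either budget, and let $0<\epsilon<1$. If $m=\infty$, then $M(\Omega,\epsilon)$ stays bounded as $\Omega\to\infty$. If $m<\infty$, then
\begin{align}
\lim_{\Omega\to\infty}\frac{\ln M(\Omega,\epsilon)}{\Omega^{1/(2m+1)}}=\kappa_m\Theta^*,\qquad
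\Theta^*=\sup_{u\in\cU}\Theta(u)\in(0,\infty),
\label{eq:main}
\end{align}
where $\Theta$ and $\kappa_m$ are those of the chosen budget. The constants depend only on $m$:
\begin{align}
\kappa_m^{\pow}=\frac m\pi\Big(\frac{\pi(2m+1)}{2m}\Big)^{\beta},\qquad
\frac m\pi\le\kappa_m^{\mol}\le\frac m\pi+A,
\label{eq:kappa}
\end{align}
where $\kappa_m^{\mol}$ is defined in \eqref{eq:kmol} and $A$ is an absolute constant.
\end{theorem}

The formula separates two time scales. Information is carried by fast fluctuations of the input, at frequencies of order $\Omega^\beta$. The slow part $u$ of the input steers the circuit through states of high gain. The limit does not depend on $\epsilon$, which is the strong converse.

The proof has three parts. We replace the molecular channel by a white noise channel. We then show that the capacity of a set of signals obeys a triangle inequality. This lets us freeze the state on short time windows, where the system becomes an $m$-fold integrator.

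\subsection{From molecules to white noise}

Consider the channel with output $\sqrt\Omega\,s_u+Z$, where $Z$ is standard white noise on $[0,\tau]$ with values in $\mathbb R^{\cA}$.

\begin{lemma}
\label{lem:reduce}
Take any sequence of codebooks with $\Omega\to\infty$. If the least error probability on the white noise channel tends to $0$, or to $1$, then so does the least error probability on the molecular channel.
\end{lemma}

\begin{proof}
\emph{Truncation.} Fix a compact neighbourhood of $\overline\cX$ in the open orthant. Extend each $W_j$ from it to a globally Lipschitz function that is bounded above and away from zero. When $n/\Omega$ is outside the neighbourhood, use the rates $\Omega W_j(n/\Omega)$.

For this modified process, $n/\Omega$ satisfies the integral form of \eqref{eq:ode} up to $O(1/\Omega)$ and a martingale. The martingale has jumps $O(1/\Omega)$ at total rate $O(\Omega)$. The Burkholder and Gronwall inequalities give
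\begin{align}
\E\sup_{t\le\tau}|n(t)/\Omega-x_u(t)|^4\le C\Omega^{-2}.
\label{eq:lln}
\end{align}
The original and modified processes can thus be coupled to agree with probability $1-O(\Omega^{-2})$, uniformly in $u$. We work with the modified one.

\emph{Poisson approximation.} The path of $n_X$ is equivalent to the counting processes of the classes $a\in\cA$. Let $P_u$ be their law, and $\Lambda_a(t)$ the total jump rate of class $a$. Let $\Pi_u$ be the law of independent Poisson processes with intensities $\Omega\lambda_a(x_u(t))$. Put
\[
\ell(y,z)=y\ln(y/z)-y+z\le(y-z)^2/z.
\]
In the filtration of the output, the intensities are conditional expectations of the $\Lambda_a$. The likelihood formula for point processes \cite{Bremaud}, the convexity of $\ell$ and \eqref{eq:lln} give
\[
D(P_u\|\Pi_u)\le\sum_a\E\int_0^\tau\ell\big(\Lambda_a,\Omega\lambda_a(x_u)\big)dt\le C.
\]

\emph{Gaussian approximation.} We use the root transform of \cite{BCLZ}. Divide $[0,\tau]$ into $\lceil\sqrt\Omega\rceil$ equal bins, and freeze $x_u$ at the start of each bin. By Lemma~\ref{lem:mean}, this changes $\lambda_a(x_u)$ and $s_u$ by $O(\Omega^{-1/2})$. For both the Poisson and the white noise channel, the frozen and unfrozen laws therefore have bounded divergence in either order.

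In the frozen channels, the bin counts and bin integrals are sufficient statistics. We must compare a Poisson variable $K$ of mean $\mu\ge\sqrt\Omega/C$ with the normal law $\mathcal N(2\sqrt\mu,1)$. Let $\Xi=2\sqrt{K+V}$, with $V$ independent and uniform on $[0,1)$. Observing $\Xi$ is equivalent to observing $K$.

The entropy of $K$ is $\frac12\ln(2\pi e\mu)+O(1/\mu)$ \cite{Evans}. The differential entropy of $\Xi$ is this quantity minus $\frac12\E\ln(K+V)$. By Jensen's inequality, it is at least $\frac12\ln(2\pi e)-O(1/\mu)$. Next, put $y=(K+V-\mu)/\mu\ge-1$. Then
\[
\E(\Xi-2\sqrt\mu)^2=4\mu\,\E\big(\sqrt{1+y}-1\big)^2\le4\mu\,\E\big(y^2/4-y^3/8+Cy^4\big)=1+O(1/\mu).
\]
The two estimates give $D(\Xi\|\mathcal N(2\sqrt\mu,1))=O(1/\mu)$. The sum over bins and classes is bounded.

\emph{Transfer.} We have linked the molecular channel to the white noise channel by a fixed number of steps. Each step is either an equivalence, or replaces laws $P$ by laws $Q$ with $D(P\|Q)\le C$ for every input. In the second case, any event $\mathcal E$ concerning the message and the output satisfies
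\[
P(\mathcal E)\ln\frac1{Q(\mathcal E)}\le C+\ln2,
\]
by data processing. So $Q(\mathcal E)\to0$ forces $P(\mathcal E)\to0$. Apply this to the event of incorrect decoding, and to that of correct decoding.
\end{proof}

For $u\ge0$, the bound \eqref{eq:lln} also holds when molecules are released as a Poisson process of rate $\Omega u$. Theorem~\ref{thm:main} for the molecule budget is therefore unchanged for such a transmitter.

\subsection{The capacity of a set of signals}

For a bounded subset $S$ of a Hilbert space, let $\Capa(S)=\sup I(s;s+Z)$, where $Z$ is white noise and $s$ has a finitely supported law on $S$. This quantity is unchanged by isometries and by taking the closure. Other laws on $S$ with finite-dimensional support give nothing larger, by lower semicontinuity of mutual information. Standard mutual information inequalities show that:
\begin{itemize}
\item $\Capa(tS)$ is non-decreasing in $t>0$;
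\item $\Capa$ is additive over orthogonal products;
\item $\Capa(S_1\cup\dots\cup S_K)\le\ln K+\max_i\Capa(S_i)$.
\end{itemize}
We also use the theorem of Birman and Solomjak \cite{BS}: for $m\ge1$ and $0<\theta\le1$, a bounded subset of $W^{m,1}$ on an interval is covered by $\exp(O(\theta^{-1/m}))$ balls of radius $\theta$ in $L^2$.

\begin{lemma}
\label{lem:code}
Let $m<\infty$, $N=\Omega^\beta$ and $\Gamma=\Capa(\sqrt\Omega\,\cS)$. On the white noise channel there are codes of size $\exp(\Gamma-o(N))$ whose error probability tends to $0$. For each $\theta>0$, the error probability of any codes of size at least $\exp(\Gamma+\theta N)$ tends to $1$.
\end{lemma}

\begin{proof}
Cover $\cS$ by balls of radius $N^{1/4-m}$. Since $\sqrt\Omega=N^{m+1/2}$, this splits $\sqrt\Omega\,\cS$ into $K$ cells of diameter at most $2N^{3/4}$, with $\ln K=O(N^{1-1/(4m)})=o(N)$.

Take a finite subset $S$ of one cell. Let $p$ be a capacity-achieving law on $S$, and $Q$ its output law. The information density at input $s$ and noise $Z$ is
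\[
\imath_s(Z)=-\ln\sum_{s'\in S}p(s')\exp\big(\langle s'-s,Z\rangle-\tfrac12\|s'-s\|^2\big).
\]
Its mean is at most $\Capa(S)$, with equality on the support of $p$ \cite{Gallager}. As a function of $Z$, it is $2N^{3/4}$-Lipschitz. By the Gaussian Poincar\'e inequality, its variance is at most $4N^{3/2}$. It is thus within $t=N^{7/8}$ of its mean, except with probability at most $4N^{-1/4}$.

Some cell contains a finite $S$ with $\Capa(S)\ge\Gamma-\ln K-1$. Random coding from $p$ with threshold decoding gives a code of size $\lceil e^{\Capa(S)-2t}\rceil$ and error probability at most $4N^{-1/4}+e^{-t}$.

Conversely, given a code of size $M$, apply the same estimate to its codewords in each cell. A message with decoding region $\mathcal D$ is decoded correctly with probability at most $4N^{-1/4}+e^{\Gamma+t}Q(\mathcal D)$, where $Q$ belongs to its cell. The average over messages is at most $4N^{-1/4}+Ke^{\Gamma+t}/M$.
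\end{proof}

It remains to evaluate $\Gamma$. Let $\cC^+(S)$ and $\cC^-(S)$ be the upper and lower limits of $\Omega^{-\beta}\Capa(\sqrt\Omega\,S)$. We write $\cC(S)$ when they agree. Clearly $\cC^\pm(tS)=|t|^{2\beta}\cC^\pm(S)$.

\begin{lemma}
\label{lem:triangle}
For bounded sets $S$ and $S'$,
\[
\cC^\pm(S+S')^{1/(1+\beta)}\le\cC^\pm(S)^{1/(1+\beta)}+\cC^+(S')^{1/(1+\beta)}.
\]
In particular, $\cC^\pm(S)$ is unchanged if each element of $S$ is moved by a vector from a fixed bounded finite-dimensional set.
\end{lemma}

\begin{proof}
Write $Z=\sqrt{1-\theta}\,Z_1+\sqrt\theta\,Z_2$, with $Z_1$ and $Z_2$ independent. Revealing $s+\sqrt{1-\theta}\,Z_1$ and $s'+\sqrt\theta\,Z_2$ separately can only increase the information. Hence
\[
\cC^\pm(S+S')\le(1-\theta)^{-\beta}\cC^\pm(S)+\theta^{-\beta}\cC^+(S').
\]
Now minimise over $\theta\in(0,1)$. For the last claim, a bounded finite-dimensional set $S'$ has $\Capa(\sqrt\Omega\,S')=O(\ln\Omega)$.
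\end{proof}

\subsection{The constants}

Let $\cI^m$ denote $m$-fold integration from the left end of an interval. On $[0,1]$, put
\[
\cB_m^{\pow}=\{\cI^mv:\|v\|_2\le1\},\qquad\cB_m^{\mol}=\{\cI^mv:v\ge0,\ \|v\|_1\le1\},
\]
and define
\begin{align}
\kappa_m^{\mol}=\sup_{\Omega>0}\Omega^{-\beta}\Capa\big(\sqrt\Omega\,\cB_m^{\mol}\big).
\label{eq:kmol}
\end{align}

\begin{lemma}
\label{lem:const}
For $m\ge1$, $\cC(\cB_m^{\pow})=\kappa_m^{\pow}$, even if we require $\int v=0$. For $m\ge2$, $\cC(\cB_m^{\mol})=\kappa_m^{\mol}$, even if we require $\int v=1$, and the bounds in \eqref{eq:kappa} hold.
\end{lemma}

\begin{proof}
The function $\cI^mv$ differs from $\sum_{k\ne0}\hat v_k(2\pi ik)^{-m}e^{2\pi ikt}$ by a polynomial of degree at most $m$ and norm $O(\|v\|_1)$. By Lemma~\ref{lem:triangle}, we may use either form.

\emph{Power budget.} In the periodic form, there are two real Gaussian channels with power gain $\Omega(2\pi k)^{-2m}$ for each $k\ge1$. Water-filling \cite{Gallager} gives each of them the power $(\omega^{2m}-(2\pi k)^{2m})_+/\Omega$. As $\omega\to\infty$, the total power and the information are asymptotic to
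\[
\frac{2m\,\omega^{2m+1}}{\pi(2m+1)\Omega}\qquad\text{and}\qquad\frac{m\omega}{\pi}.
\]
Setting the power to $1$ gives $\cC^+\le\kappa_m^{\pow}$.

For the lower bound, take the Gaussian water-filling input of power $1-\theta$. By Chebyshev's inequality, the probability $p$ that $\|v\|_2>1$ tends to $0$. Given that event, the mean power is at most $1/p$. Conditioning on whether the event occurs bounds the information of the Gaussian input by
\[
\ln2+\Capa(\sqrt\Omega\,S)+Cp(\Omega/p)^\beta,
\]
where $S$ is the periodic form of $\cB_m^{\pow}$. Thus $\cC^-\ge(1-\theta)^\beta\kappa_m^{\pow}$ for every $\theta>0$.

\emph{Molecule budget.} Unused mass can be placed arbitrarily close to $t=1$, so requiring $\int v=1$ does not change the closure. Put $f(\Omega)=\Capa(\sqrt\Omega\,\cB_m^{\mol})$. Split $[0,1]$ into $k$ equal windows, and use independent inputs of mass at most $1/k$ on them. Given the earlier inputs, their contribution to the current window is a known polynomial. The chain rule and rescaling give
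\[
f(k^{2m+1}\Omega)\ge kf(\Omega).
\]
As $f$ is non-decreasing, $\Omega^{-\beta}f(\Omega)$ converges to its supremum.

For the upper bound, cover the functions $\cI^1v$ by $\exp(A_0\Omega^\beta)$ balls of radius $\Omega^{-\beta}$, where $A_0$ is absolute. Since $1-2\beta=(2m-1)\beta$,
\[
f(\Omega)\le A_0\Omega^\beta+\Capa\big(\Omega^{1/2-\beta}\cB_{m-1}^{\pow}\big)=\big(A_0+\kappa_{m-1}^{\pow}+o(1)\big)\Omega^\beta.
\]
Here $\kappa_{m-1}^{\pow}=m/\pi+O(1)$.

For the lower bound, use the periodic form with $2K+1$ equally spaced impulses, whose signals lie in the closure. Let the weights be uniform on the probability simplex, which has volume $\sqrt{2K+1}/(2K)!$. The map from the weights to the first $2K$ real Fourier coordinates of non-zero frequency is $\sqrt{2K+1}$ times an isometry. Subtracting the noise entropy from the signal entropy in these coordinates, the information is at least
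\begin{align*}
&\ln\frac{\sqrt{2K+1}}{(2K)!}+K\ln\frac{(2K+1)\Omega}{2\pi e}-2m\sum_{k=1}^K\ln(2\pi k)\\
&\qquad=K\Big(2m+1+\ln\frac{\Omega}{2(2\pi K)^{2m+1}}\Big)+O(\ln K).
\end{align*}
Taking $2\pi K\sim(\Omega/2)^\beta$ gives $\kappa_m^{\mol}\ge(2m+1)2^{-\beta}/(2\pi)\ge m/\pi$.
\end{proof}

By rescaling, on a window of length $\delta$ and for a fixed vector $g$, the signals $g\,\cI^mv$ have
\begin{align}
\cC=\kappa_m^{\mol}\big(|g|^2b^2\delta^{2m-1}\big)^\beta\qquad\text{or}\qquad
\cC=\kappa_m^{\pow}\big(|g|^2e\,\delta^{2m}\big)^\beta.
\label{eq:window}
\end{align}
The first value is for $v\ge0$ of mass $b$, or at most $b$. The second is for $\int v^2\le e$, with or without $\int v=0$.

\subsection{Proof of Theorem~\ref{thm:main}}

If $m=\infty$, Lemma~\ref{lem:mean} shows that a code of size $M$ succeeds on the white noise channel with probability $1/M$. By Lemma~\ref{lem:reduce}, codes with $M\to\infty$ have error probability tending to $1$. So $M(\Omega,\epsilon)$ stays bounded.

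Let $m<\infty$. Then $\Theta^*<\infty$ by (A3). Some admissible input reaches a state with $G>0$. Moving that input slightly towards the constant $B/\tau$, or towards $c$, gives $\Theta>0$. By Lemmas~\ref{lem:reduce} and~\ref{lem:code}, it remains to prove that $\cC(\cS)=\kappa_m\Theta^*$.

\medskip\noindent\emph{Freezing the state.}
Divide $[0,\tau]$ into windows $\Delta_i=[t_i,t_i+\delta)$. In the rest of the proof, $o(1)$ refers to $\delta\to0$. Let $\bar u$ be the step function of window averages of $u$, which is admissible when $u$ is. Put $b_i(u)=\int_{\Delta_i}|u|$.

The primitives of $u$ and $\bar u$ agree at each $t_i$, and differ by $O(\delta)$ in $L^1$. Gronwall's inequality gives $|x_u(t_i)-x_{\bar u}(t_i)|\le C\delta$. Hence
\begin{align}
|x_u(t)-x_{\bar u}(t_i)|\le C\big(\delta+b_i(u)\big),\qquad t\in\Delta_i.
\label{eq:freeze}
\end{align}

Fix an admissible step function $u^\circ$ on these windows, and put $y_i=x_{u^\circ}(t_i)$. We say that $\cU'\subset\cU$ is \emph{centred at $u^\circ$} if
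\begin{itemize}
\item $\|\bar u-u^\circ\|_\infty\le\delta$ for all $u\in\cU'$, and
\item the numbers $\rho_i=\delta+b_i(u^\circ)+\sup_{u\in\cU'}b_i(u)$ satisfy $\sum_i\rho_i\le C$.
\end{itemize}
In that case, \eqref{eq:freeze} and Gronwall's inequality give $|x_u-y_i|\le C\rho_i$ on $\Delta_i$, for $u\in\cU'$ and for $u=u^\circ$. By \eqref{eq:sm} and Taylor's formula, on $\Delta_i$,
\begin{align*}
s_u&=p_i+\gamma(y_i)\,\cI^mu+\cI^m\psi_i,\\
\psi_i&=\cL^m\sigma(x_u)-\cL^m\sigma(y_i)+\big(\gamma(x_u)-\gamma(y_i)\big)u.
\end{align*}
Here $p_i$ is a polynomial of degree at most $m$ with bounded coefficients, and $\|\psi_i\|_{L^1(\Delta_i)}\le C\rho_i^2$.

Split each coordinate of $\psi_i$ into its positive and negative parts. By Lemma~\ref{lem:triangle}, \eqref{eq:window} and additivity over windows, the set of remainders $(\cI^m\psi_i)_i$ has $\cC^+$ at most
\begin{align}
C\sum_i\rho_i^{4\beta}\delta^{1-2\beta}\le C(\tau/\delta)^{1-4\beta}\Big(\sum_i\rho_i\Big)^{4\beta}\delta^{1-2\beta}\le C\delta^{2\beta}.
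\label{eq:rem}
\end{align}
We used $4\beta<1$, which holds because $m\ge2$. This estimate also covers inputs that put a large burst into one window.

Let $\cS'$ be the set of frozen signals $(\gamma(y_i)\cI^mu)_i$ with $u\in\cU'$. The same splitting, applied to $s_u^{(m)}$ on $[0,\tau]$, shows that $\cC^+(\cS)<\infty$. Lemma~\ref{lem:triangle}, used in both directions, now gives
\begin{align}
\cC^\pm\big(\{s_u:u\in\cU'\}\big)=\cC^\pm(\cS')+o(1),
\label{eq:local}
\end{align}
uniformly over centred sets.

\medskip\noindent\emph{Molecule budget.}
The set of all $u\ge0$ with $\bar u=u^\circ$ is centred at $u^\circ$. Its frozen signals form a product over the windows. By \eqref{eq:window},
\begin{align}
\cC(\cS')=\kappa_m^{\mol}\sum_i\delta\Big(G(y_i)\frac{b_i(u^\circ)^2}{\delta^2}\Big)^\beta=\kappa_m^{\mol}\Theta_{\mol}(u^\circ)+O(\delta^{2\beta}).
\label{eq:molsum}
\end{align}
For the last step, $G^\beta=|\gamma|^{2\beta}$ is H\"older continuous of order $2\beta$, so the error is bounded by the sum in \eqref{eq:rem}.

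Given $u\in\cU$, take $u^\circ=\bar u$. As $\delta\to0$, $\bar u\to u$ in $L^1$ and $\Theta_{\mol}(\bar u)\to\Theta_{\mol}(u)$. Thus \eqref{eq:local} gives $\cC^-(\cS)\ge\kappa_m^{\mol}\Theta^*$.

For the converse, partition $\cU$ into finitely many sets, on each of which every $b_i$ varies by at most $\delta^2$. Each set is centred at the window average $u^\circ$ of any one of its members. Its frozen signals lie in the product with masses at most $b_i(u^\circ)+\delta^2$. This enlargement adds $O(\delta^{2\beta})$ to \eqref{eq:molsum}. The number of sets does not depend on $\Omega$, so $\cC^+(\cS)\le\kappa_m^{\mol}\Theta^*+o(1)$.

\medskip\noindent\emph{Power budget.}
Put $e_i(u)=\int_{\Delta_i}(u-\bar u)^2$. Then
\[
\|u-c\|_2^2=\|\bar u-c\|_2^2+\sum_ie_i(u),\qquad b_i(u)\le b_i(\bar u)+\sqrt{\delta e_i(u)}.
\]
Take numbers $e_i\ge0$ with sum $E-\|u^\circ-c\|_2^2$. The inputs with $\bar u=u^\circ$ and $e_i(u)\le e_i$ are admissible. They form a centred set, by the Cauchy--Schwarz inequality. By \eqref{eq:window} and H\"older's inequality,
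\begin{align}
\cC(\cS')=\kappa_m^{\pow}\sum_i\big(G(y_i)e_i\delta^{2m}\big)^\beta\le\kappa_m^{\pow}\Big(\sum_ie_i\Big)^\beta\Big(\sum_i\delta\,G(y_i)^{1/(2m)}\Big)^{1-\beta},
\label{eq:powsum}
\end{align}
with equality when $e_i$ is proportional to $G(y_i)^{1/(2m)}$. Since $\rho_i\le C\sqrt\delta$, the right side is $\kappa_m^{\pow}\Theta_{\pow}(u^\circ)+o(1)$, uniformly in $u^\circ$. The lower bound follows as before, now with $\bar u\to u$ in $L^2$.

For the converse, partition $\cU$ into finitely many sets on which each $\int_{\Delta_i}u$ and each $e_i(u)$ varies by at most $\delta^2$. Each set is again centred at the window average $u^\circ$ of one of its members. The terms $\gamma(y_i)\cI^m\bar u$ lie in a bounded finite-dimensional set, and can be dropped. What remains lies in a product as in \eqref{eq:powsum}, with $\sum_ie_i\le E-\|u^\circ-c\|_2^2+\tau\delta$. Hence $\cC^+(\cS)\le\kappa_m^{\pow}\Theta^*+o(1)$. Letting $\delta\to0$ completes the proof. \qed

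\subsection{Weak signals}

We now consider signals of the same size as the molecular noise, which is the natural setting for linearisation. Let $x_0=\bar x$ be a positive steady state for the constant input $c$. Let the inputs be $u=c+\Omega^{-1/2}w$, with $\|w\|_2^2\le E$. With independent Brownian motions $Z_j$ and zero initial values, define
\begin{align}
d\xi_j=\nabla W_j(\bar x)\cdot z\,dt+\sqrt{W_j(\bar x)}\,dZ_j,\qquad z(t)=\one_T\int_0^tw+\sum_jq_j\xi_j(t).
\label{eq:lna}
\end{align}
Let $\eta_a$ be the sum of the $\xi_j$ over class $a$. The \emph{limit channel} maps $w$ to the path of $\eta=(\eta_a)_{a\in\cA}$. The model of \cite{Chou} retains only $z_X=\sum_aa\eta_a$. The need to keep the reactions apart was identified by Moor et al.\ \cite{Moor}.

\begin{theorem}
\label{thm:weak}
Assume (A1) and (A2), with weak signals as above. For fixed $\tau$, $E$ and $M$, the least error probability of a code with $M$ messages converges, as $\Omega\to\infty$, to the least error probability on the limit channel.
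\end{theorem}

\begin{proof}
Truncate the rates outside a neighbourhood of $\bar x$, as in Lemma~\ref{lem:reduce}. Suppose that $w_\Omega\to w$ weakly in $L^2$, so that their primitives converge uniformly. Put
\[
\xi_j^\Omega(t)=\Omega^{-1/2}\big(Y_j(t)-\Omega W_j(\bar x)t\big),\qquad z^\Omega=\Omega^{1/2}(n/\Omega-\bar x).
\]
By \eqref{eq:lln}, $\E\sup|z^\Omega|^4\le C$. Taylor expansion of the rates and the martingale central limit theorem \cite{EK} show that the law $P^\Omega$ of $\xi^\Omega$ converges to the law $P$ of $\xi$.

Let $\Pi^\Omega$ be the law of $\xi^\Omega$ when the $Y_j$ are independent Poisson processes of rates $\Omega W_j(\bar x)$. Let $\Pi$ be its Brownian limit. The fourth-moment bound gives uniform integrability, so
\begin{align*}
D(P^\Omega\|\Pi^\Omega)&=\sum_j\E\int_0^\tau\ell\big(W_j^\Omega(n),\Omega W_j(\bar x)\big)dt\\
&\longrightarrow\sum_j\E\int_0^\tau\frac{(\nabla W_j(\bar x)\cdot z)^2}{2W_j(\bar x)}dt=D(P\|\Pi).
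\end{align*}

Fix $\theta>0$. By the variational formula for divergence, there is a bounded Lipschitz function $\varphi$ of the values at finitely many times, with $\E_\Pi e^\varphi=1$ and $\E_P\varphi\ge D(P\|\Pi)-\theta$. Then
\[
D\Big(P^\Omega\,\Big\|\,\frac{e^\varphi\,\Pi^\Omega}{\E_{\Pi^\Omega}e^\varphi}\Big)\longrightarrow D(P\|e^\varphi\Pi)\le\theta.
\]
By Pinsker's inequality, $dP^\Omega/d\Pi^\Omega$ and $dP/d\Pi$ are within $\sqrt{2\theta}+o(1)$ of $e^\varphi$, in $L^1(\Pi^\Omega)$ and $L^1(\Pi)$ respectively. The likelihood ratios of the outputs are their conditional expectations given the output. They are therefore equally close to the conditional expectations of $e^\varphi$.

For $j$ in class $a$, put $p_j=W_j(\bar x)/\lambda_a(\bar x)$ and $\zeta_j=\xi_j-p_j\eta_a$. For other reactions, put $\zeta_j=\xi_j$. Under $\Pi$, $\zeta$ is independent of $\eta$. So $\psi(\eta)=\E_\Pi[e^\varphi\mid\eta]$ is a bounded continuous function of finitely many values of $\eta$.

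Under $\Pi^\Omega$ and given the output, the events of class $a$ carry independent labels with probabilities $p_j$. The remaining counters are independent Poisson processes. The class counts divided by $\Omega$ converge in probability. The central limit theorem, applied conditionally to $\zeta^\Omega$, thus gives $\E_{\Pi^\Omega}[e^\varphi\mid\eta^\Omega]-\psi(\eta^\Omega)\to0$ in $L^1$.

Now take $M$ weakly convergent sequences of inputs. The best success probability is $1/M$ times the reference expectation of the largest of the $M$ output likelihood ratios. Replace each ratio by its function $\psi$, let $\Omega\to\infty$, and then let $\theta\to0$. The success probability converges to that of the limit channel. Since the ball $\|w\|_2^2\le E$ is weakly sequentially compact, the optimal values converge too.
\end{proof}

\section{Examples}
\label{sec:ex}

We return to the voxel model. For a voxel $i\ne R$ we have $\partial_i\cL=\cL\partial_i+\sum_jH_{ji}\partial_j$. By induction on the distance from $R$, any function $\varphi$ of the species in the receiver voxel satisfies
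\begin{align}
\partial_T\cL^k\varphi=0\quad(k<r),\qquad\partial_T\cL^r\varphi=h\,\partial_R\varphi.
\label{eq:hops}
\end{align}
Every circuit therefore has depth $m\ge r+1$. Ligand--receptor binding, with the complex as output, has $m=r+1$. An enzyme that first binds $L$ and then releases $X$ has $m=r+2$, and hence a smaller capacity exponent whatever its rate constants.

\subsection{The best possible receiver}

By a \emph{receiver} we now mean any causal, possibly random, mechanism confined to voxel $R$. It may observe, remove or create signalling molecules there, and it may depend on $\Omega$ and on the code. The \emph{perfect absorber} removes each arriving molecule at once and reports the arrival times.

\begin{corollary}
\label{cor:best}
Let $r\ge2$, with a molecule budget and positive initial concentrations. For every $\Omega$, the perfect absorber maximises $M(\Omega,\epsilon)$ over all receivers. This maximum satisfies
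\[
\ln M(\Omega,\epsilon)\sim\kappa_r^{\mol}\sup_{u\in\cU_{\mol}}\int_0^\tau\Big(\frac{\Omega h^2u(t)^2}{f_u(t)}\Big)^{1/(2r+1)}dt,
\]
where $f_u$ is the deterministic flux into the absorber. For each fixed circuit satisfying (A1) and (A3), $\ln M(\Omega,\epsilon)=O(\Omega^{1/(2r+3)})$.
\end{corollary}

\begin{proof}
Call a molecule fresh until it first occupies voxel $R$. No receiver affects fresh molecules, and their arrival times are the output of the absorber. Given these times, one can simulate any receiver, together with the motion of all molecules that are not fresh, without knowing the message. This proves optimality.

The absorber is itself a system of the form \eqref{eq:n}, with $X$ counting arrivals from a positive initial value. Its only class has rate $d\sum_{i\sim R}x_i$. It satisfies (A1)--(A3), with $m=r$ and $G(x_u)=h^2/f_u$. Theorem~\ref{thm:main} and \eqref{eq:hops} give the remaining claims.
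\end{proof}

\subsection{Comparing RC, CD, CAT and CATREG}

By \eqref{eq:hops}, all four circuits have $m=r+1$ and $G=k_+h^2/x_R$. As in \cite{Chou}, fix $c$ and $k_-$, and choose $k_+$ so that each circuit has the same steady output $\alpha$. Put $J=k_-\alpha$.

Let $\nu$ be the net rate at which a circuit removes $L$ at steady state. It is $0$ for RC and CAT, $J$ for CD, and $k_0\alpha$ for CATREG. For any circuit, the steady profile in the medium is
\begin{align}
\bar x_L=(-H)^{-1}(c\one_T-\nu\one_R),
\label{eq:profile}
\end{align}
and every entry decreases with $\nu$. For the four circuits,
\[
G(\bar x)=\frac{Jh^2}{\big(cH_{RT}(0)-\nu H_{RR}(0)\big)^2}.
\]
Start the system at $\bar x$. With a power budget and $E\to0$, we have $\Theta^*\sim\tau^{1-\beta}(EG(\bar x))^\beta$. In this regime RC and CAT tie, and feedback helps only by removing signalling molecules. When $k_0=k_-$, as in \cite{Chou}, CATREG ties with CD.

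With a molecule budget, the control problem has an explicit long-time solution when the voxels form a line or, more generally, a tree.

\begin{corollary}
\label{cor:tree}
Let the voxel graph be a tree, and let the circuit be RC, CD or CAT. With $x_0=\bar x$ and $B=c\tau$,
\[
\lim_{\tau\to\infty}\lim_{\Omega\to\infty}\frac{\ln M(\Omega,\epsilon)}{\tau\,\Omega^{1/(2r+3)}}=\kappa_{r+1}^{\mol}\Big(\frac{c^2k_+h^2}{\bar x_R}\Big)^{1/(2r+3)}.
\]
\end{corollary}

\begin{proof}
The input $u=c$ gives the lower bound. For the upper bound, root the tree at $T$. For RC, add $X$ as a leaf attached to $R$. The equations on the tree have the form
\[
\dot x_i=-D_ix_i+\sum_{j\sim i}A_{ij}x_j+1_{\{i=T\}}u,\qquad A_{ij}>0.
\]
Divide by $x_i$ and take the average $\langle\cdot\rangle$ over $[0,\tau]$. Since $x_i\le C(1+\tau)$, we obtain, uniformly in $u$ as $\tau\to\infty$,
\[
\sum_{j\sim i}A_{ij}\langle x_j/x_i\rangle+1_{\{i=T\}}\langle u/x_T\rangle\le D_i+o(1).
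\]
The steady state makes the left side equal to $D_i$. Also $\langle x_j/x_i\rangle\ge1/\langle x_i/x_j\rangle$. Induction from the leaves gives $\langle x_p/x_i\rangle\le\bar x_p/\bar x_i+o(1)$ whenever $p$ is the parent of $i$. At the root, it gives $\langle u/x_T\rangle\le c/\bar x_T+o(1)$.

Now $u^2/x_R$ is the product of $u$ and $r+1$ of these ratios. Since $(r+2)\beta\le1$, H\"older's inequality gives $\langle(u^2/x_R)^\beta\rangle\le(c^2/\bar x_R)^\beta+o(1)$.
\end{proof}

\subsection{Noise in CATREG and the optimality of CD}

For weak signals we can solve the design problem over a class that includes nonlinear circuits.

\begin{corollary}
\label{cor:cd}
Fix the medium and $c$, and take a CD receiver with steady flux $J=k_+\bar x_R$. Consider any circuit satisfying (A1), at a positive steady state, such that:
\begin{enumerate}
\item[(i)] each rate law is either proportional to $x_R$ or independent of $x_R$;
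\item[(ii)] the steady rates of the first kind sum to at most $J$, and $\nu\le J$.
\end{enumerate}
The output of its limit channel can be simulated from that of CD without knowing the input. Its limiting error probability in Theorem~\ref{thm:weak} is therefore at least that of CD.
\end{corollary}

\begin{proof}
Let $z^\circ$ solve the medium part of \eqref{eq:lna} with the circuit reactions deleted, keeping the noise intensities given by \eqref{eq:profile}. Put $\chi=\sum_j(\partial_RW_j)^2/W_j$, summed over the circuit reactions at $\bar x$. If $\chi=0$, the output does not depend on the input. Otherwise, let $\mathcal K(\nu,\chi)$ be the channel with output
\[
z_R^\circ\,dt+\chi^{-1/2}dZ,
\]
where $Z$ is an independent Brownian motion.

The difference $z_R-z_R^\circ$ and the fluctuations of the circuit species are causal linear functions of the circuit's own $\xi_j$. These $\xi_j$ are therefore related by an invertible linear Volterra equation to the processes $\partial_RW_j\,z_R^\circ\,dt+\sqrt{W_j}\,dZ_j$. Divide the latter by $\sqrt{W_j}$ and rotate. One coordinate is $\sqrt\chi$ times the output of $\mathcal K(\nu,\chi)$, and the others are independent noise. So the limit channel can be simulated from $\mathcal K(\nu,\chi)$. For CD, both circuit counters are observed, and the two channels are equivalent.

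By (i) and (ii), $\chi\le J/\bar x_R^2$, with equality for CD. By \eqref{eq:profile}, CD has the smallest steady concentration in every voxel. It thus has the largest $\chi$, and the smallest intensity for every source of diffusion noise. Adding independent noise to its channel produces $\mathcal K(\nu,\chi)$.
\end{proof}

At equal $\alpha$ and $k_-$, the corollary covers RC, CAT, and CATREG with $k_0\le k_-$. When $k_0=k_-$, CATREG has the same $\nu$ and $\chi$ as CD. Its feedback term $k_0z_X$ is known to the decoder and can be cancelled. The noise of the feedback reaction is not observed, and remains.

Let $\Phi_d$ be the noise spectrum of $z_R^\circ$. Referred to the common signal $H_{RT}(i\omega)w$, the noise spectra are:
\begin{center}
\begin{tabular}{|l|l|l|}\hline
&Limit channel&Observing $z_X$ only\\ \hline
CD&$\Phi_d+1/\chi$&$\Phi_d+2/\chi+J|H_{RR}|^2+2\bar x_R\operatorname{Re}H_{RR}$\\ \hline
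CATREG&$\Phi_d+1/\chi+J|H_{RR}|^2$&$\Phi_d+2/\chi+J|H_{RR}|^2$\\ \hline
\end{tabular}
\end{center}
For the last column, the degradation noise has intensity $J$ and can no longer be removed. It enters with factor $1/k_++H_{RR}$ for CD and $1/k_+$ for CATREG, and $1/\chi=J/k_+^2$. As $H$ is symmetric and negative definite, $\operatorname{Re}H_{RR}(i\omega)>0$. The last column thus reproduces the advantage of CATREG found in \cite{Chou}. When the decoder sees the actual molecule counts, CATREG has strictly more noise than CD at every frequency.

\subsection{An incoherent feedforward receiver}

Linearisation can also miss the order of growth. Consider the mass-action circuit
\begin{gather*}
\emptyset\to V_1,\qquad V_1+L\to L,\qquad 2L\to2L+V_2,\qquad V_2+L\to L,\\
V_1+V_2\to V_1+V_2+X,\qquad X\to\emptyset,
\end{gather*}
with unit rate constants. Its rate equations are
\[
\dot v_1=1-v_1x_R,\qquad\dot v_2=x_R^2-v_2x_R,\qquad\dot x_X=v_1v_2-x_X.
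\]
At any positive steady state, $v_1=1/x_R$ and $v_2=x_R$. The first-order variation $y$ of $v_1v_2$ then satisfies $\dot y=-\bar x_Ry$, whatever the input. The transfer function to $X$ is identically zero, and water-filling gives zero at every operating point.

On the other hand, $\partial_R\cL(v_1v_2)=2v_1(x_R-v_2)$. This vanishes along a whole trajectory only if $x_R$ is constant, which fails for some admissible input. By \eqref{eq:hops},
\[
m=r+2,\qquad G=4h^2v_1(x_R-v_2)^2/v_2.
\]
With a molecule budget and positive $x_0$, the solutions are uniformly bounded, so (A3) holds. By Theorem~\ref{thm:main}, the circuit conveys a number of nats of order $\Omega^{1/(2r+5)}$. The transmitter achieves this by keeping the circuit away from its steady states.

\section{Related work}
\label{sec:related}

The model, the four linear circuits and the question of how reaction types affect capacity are due to Chou \cite{Chou}. Awan and Chou \cite{AC} applied a similar Gaussian analysis to enzymatic cycles. Capacity bounds and scaling laws for particle channels without a receiver circuit appear in \cite{Arj,EC,RM,Farsad}.

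For a static input to a biochemical network, capacity grows logarithmically with the copy number, and can be evaluated by a small-noise or Fisher information calculation \cite{ZNW,TCB,Jetka}. Theorem~\ref{thm:main} is a counterpart for freely varying inputs. We know of no earlier capacity formula, or classification of growth rates, for such inputs to general nonlinear reaction networks.

Tostevin and ten Wolde \cite{TtW} developed the Gaussian approach to information between trajectories. Its discrepancy with discrete models was found in \cite{MZ,PWS}. Moor et al.\ \cite{Moor} explained it, and proposed a reaction-based Gaussian description, which they showed to be accurate for linear systems with large counts. Reinhardt et al.\ \cite{Rein} tested Gaussian approximations numerically, including on a nonlinear example. These papers fix the input process. The idea behind the limit channel in Theorem~\ref{thm:weak} is theirs. We add a convergence proof for optimal codes and nonlinear networks, and the consequences for receiver design.

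Absorbing and monitoring receivers have long been compared for sensing a static concentration \cite{BP,EW}; see \cite{KAE} for recent work. The simulation argument in Corollary~\ref{cor:best} formalises the observation in \cite{EW} that an absorber gains by never measuring a molecule twice.

Several tools are borrowed. The estimate \eqref{eq:lln} and the linear noise limit are in the tradition of Kurtz \cite{EK}. The comparison of Poisson and white noise observations follows \cite{BCLZ}. Poincar\'e bounds on information densities appear in \cite{PV}. The exponent $1/(2m+1)$ is familiar from nonparametric estimation \cite{Pinsker,YB}. Obtaining a universal constant by scaling and then localising it resembles Zador's treatment of quantisation \cite{Zador}.

\section{Conclusions and future work}
\label{sec:con}

Under (A1)--(A3), the leading-order capacity of a molecular circuit receiver is determined by its depth and its gain. The depth fixes the power of the system size. The gain, optimised along solutions of the rate equations, fixes the coefficient. For weak signals, conversion plus degradation is optimal at a given flux among circuits of first order in the signalling molecule.

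Our limits keep the voxel size, the rate constants and the transmission time fixed while $\Omega\to\infty$. We have not proved that the limits in $\Omega$ and $\tau$ can be exchanged. We give no rate of convergence, and it may be slow when $m$ is large. The constant $\kappa_m^{\mol}$ is characterised and bounded, but we have no closed form for it. Finally, the decoder is assumed to see every change in the output count. It would be useful to know how much of the capacity remains when the decoder must itself be a molecular circuit.

\end{document}
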